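\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\MD}{{\mathrm{MD}}}
\newcommand{\FA}{{\mathrm{FA}}}
\newcommand{\ld}{\lambda_{\mathrm{d}}}
\newcommand{\we}{w_{\mathrm{e}}}
\newcommand{\gs}{\overline{g^2}}

\begin{document}
\title{A Short Proof of the Optimality of Merhav's Correlators\\
for Optical Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav found the correlator that best trades off the false--alarm (FA) and
missed--detection (MD) Chernoff exponents of an avalanche photo--diode receiver
with impulsive current pulses, white Gaussian thermal noise and no dark current.
His derivation and its later variants solve a constrained variational problem
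for each value of the Chernoff parameter, and then leave that parameter to be
optimized. We replace both stages by two inequalities: the Cauchy--Schwarz
inequality and $e^{-z}\ge 1-z$. The proof works for every positive gain of
finite mean, and it yields the optimal Chernoff parameter and the uniqueness of
the optimal waveform at no extra cost. A similar argument gives the optimal
trade--off of the Chernoff exponents with dark current, for bounded intensities
and geometric or deterministic gains. For smooth pulses and gains of finite
variance, we also deduce from one covariance identity that Merhav's logarithmic
correlator minimizes the linearized mean square error of delay estimation.
\end{abstract}

\section{Introduction and Background}

A light detection and ranging (LIDAR) receiver must decide whether a reflected
laser pulse is present, and if so, measure its delay. When its front end is an
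avalanche photo--diode (APD), the observed current is commonly modeled as
\begin{equation}
\label{model}
y(t)=\sum_{k=1}^K g_k\,\delta(t-t_k)+n(t),\qquad 0\le t<T.
\end{equation}
The Poisson arrival times $\{t_k\}$, whose rate $\lambda(t)$ carries the optical
signal, produce shot noise. The random gains $\{g_k\}$ produce excess noise, and
$n(t)$ is thermal noise.

The likelihood ratio of this model is an average over the unobserved arrivals
and gains, and it is hard to work with. Foschini, Gitlin and Salz \cite{FGS75}
approximated it at low and at high signal--to--noise ratio (SNR). Kadota
\cite{Kadota88} approximated it by neglecting overlaps between pulses, as did
Hero \cite{Hero91} for timing estimation. A simpler receiver, the optical matched
filter \cite{GP87}, maximizes the output SNR, but it takes no account of the
tails of the noise.

Merhav \cite{Merhav21} asked which correlator, $\int_0^Tw(t)y(t)\dd t$, has the
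largest missed--detection (MD) exponent for a given false--alarm (FA) exponent.
His main result is that, without dark current, the best waveform is proportional
to $p[c\lambda(t)]$, where $c$ is a constant and $p$ is a function determined by
the gain distribution. For a deterministic gain, $p$ is the inverse of $xe^x$.
The result, with the associated exponent, appears in eqs.\ (20)--(21) and
(24)--(29) of \cite{Merhav21}.\footnote{Equation and section numbers refer to
the arXiv versions of the cited papers.} The same paper shows that a logarithmic
correlator is best for delay estimation in a linearized high--SNR analysis,
extending work of Bar-David \cite{BarDavid69}.

We know of three derivations of detection results of this kind. The original one
fixes the Chernoff parameter $s$, introduces a Lagrange multiplier for the power
of $w$, and appeals to the calculus of variations. For a related discrete--time
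model, \cite[Theorem 1]{Merhav22} gives a detailed proof, which randomizes the
weights and interchanges a supremum with an infimum over the multiplier. Marciano
and Merhav \cite[Theorem 1]{MM24} extend the Lagrangian solution to
non--Gaussian noise under both hypotheses. In each case, the answer is a family
of waveforms indexed by $s$, with a multiplier that depends implicitly on $s$,
and a maximization over $s$ remains to be done.

Our proof has neither of these two stages. It rests on the observation that the
optimal waveform is an ordinary matched correlator, for a suitable signal $m(t)$
other than $\lambda(t)$. The Cauchy--Schwarz inequality bounds the threshold in
terms of the correlation of $w$ with $m$. After this step, $s$ and $w$ appear
only through the product $sw(t)$, and a tangent line finishes the proof, for all
$s$ and $w$ at once. The entire optimization is the single line (\ref{chain})
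below. It needs no variational or duality theorem, and no formula for the gain
distribution. The same tangent--line bound solves the dark--current problem that
\cite{Merhav21} formulates without solving in full (for bounded rates and
geometric or deterministic gains).

The ingredients are classical. Convexity also underlies the earlier derivations,
and our constant $c$ is the one in \cite{Merhav21}. That $s$ can absorb the scale
of $w$ is noted in \cite[Comment 1]{Merhav22}, where this route is set aside as
intractable. Linear detectors are designed by convex optimization of exponential
moments in \cite{JN16}. The signal $m$ is a mean under an exponentially tilted
law, a standard device in hypothesis testing \cite{Blahut74}; see
\cite[Proposition II.7]{UHMSV11} for linear classes of statistics. Our estimation
proof is the Gauss--Markov argument, in the form familiar from estimating
equations \cite{Godambe60}.

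Section \ref{sec:model} sets up the model. Section \ref{sec:det} proves the main
result and then treats dark current, and Section \ref{sec:est} deals with delay
estimation. As in \cite{Merhav21}, our performance criteria are the Chernoff
exponents and the linearized mean square error (MSE). The Appendix, which the
theorems do not use, shows under additional boundedness and moment conditions
that the optimal exponent without dark current and the linearized MSE are
asymptotically exact.

\section{The Signal Model}
\label{sec:model}

In (\ref{model}), $\lambda(t)\ge 0$ is integrable, with
$\Lambda=\int_0^T\lambda(t)\dd t>0$. The number $K$ is Poisson with mean
$\Lambda$, and given $K$, the times $\{t_k\}$ are i.i.d.\ with density
$\lambda(t)/\Lambda$. The gains are i.i.d.\ copies of a random variable $g>0$
with finite mean $\bar g$. The noise $n(t)$ is white and Gaussian, with spectral
density $\sigma^2=N_0/2>0$. Arrivals, gains and noise are independent. The gain
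considered in \cite{Merhav21} is geometric,
\begin{equation}
\label{geom}
\Pr\{g=j\}=(e^\zeta-1)e^{-\zeta j},\qquad j=1,2,\ldots,\quad\zeta>0,
\end{equation}
with $\zeta=\infty$ standing for $g\equiv1$. We take the electron charge
$q_{\mathrm e}$ as the unit. To restore it, replace $N_0$, the threshold $\theta$
and the parameter $s$ of Section \ref{sec:det} by $N_0/q_{\mathrm e}^2$,
$\theta/q_{\mathrm e}$ and $sq_{\mathrm e}$.

We write $\av{f}=\frac1T\int_0^Tf(t)\dd t$, and call $\|f\|^2=\av{f^2}$ the power
of $f$. For a real waveform $f$ of finite power, the correlator output is
\[
Y(f)=\int_0^Tf(t)y(t)\dd t=\sum_{k=1}^Kg_kf(t_k)+Z,\qquad
Z\sim{\cal N}(0,\sigma^2T\|f\|^2).
\]
Define
\[
\phi(x)=1-\bE\{e^{-gx}\},\qquad \gamma(x)=\bE\{ge^{-gx}\},\qquad
F_t(x)=\lambda(t)\phi(x)-\frac{\sigma^2x^2}{2},
\]
and let $\av{F(f)}\in[-\infty,\infty)$ denote the time average of $F_t(f(t))$.
Conditioning on $K$ and using $\bE\{z^K\}=e^{\Lambda(z-1)}$, with
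$z=\bE\{e^{-g_1f(t_1)}\}$, we get Campbell's formula,
\begin{equation}
\label{laplace}
\bE\{e^{-Y(f)}\}=e^{-T\av{F(f)}}.
\end{equation}
If $\lambda$ is bounded and $\gs=\bE\{g^2\}$ is finite, the same conditioning,
with $\bE\{K\}=\mathrm{Var}\{K\}=\Lambda$, gives
\begin{equation}
\label{cov}
\bE\{Y(f)\}=\bar g\int_0^T\lambda f\,\dd t,\qquad
\mathrm{Cov}\{Y(f_1),Y(f_2)\}=\int_0^T(\sigma^2+\gs\lambda)f_1f_2\,\dd t.
\end{equation}

\section{Signal Detection}
\label{sec:det}

Under ${\cal H}_1$, the received signal is (\ref{model}). Under ${\cal H}_0$, it
has the same form, with a constant dark--current rate $\ld\ge0$ in place of
$\lambda(t)$. The detector uses a non--zero waveform $w$, and it decides on
${\cal H}_1$ when $Y(w)>\theta T$. By (\ref{laplace}), the Chernoff bound reads
$P_\MD\le e^{-TE_\MD(\theta,w)}$, where
\begin{equation}
\label{emd}
E_\MD(\theta,w)=\sup_{s\ge0}\,[\av{F(sw)}-s\theta].
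\end{equation}

We use only one property of $F_t$, namely, that it lies below its tangents. The
inequality $e^{-z}\ge1-z$, with $z=g(x-v)$, gives
$\phi(x)\le\phi(v)+\gamma(v)(x-v)$ for all real $x$, whenever
$\gamma(v)<\infty$. Multiplying by $\lambda(t)$ and expanding $x^2$ around $v$,
we obtain
\begin{equation}
\label{tangent}
F_t(x)-mx\le F_t(v)-mv-\frac{\sigma^2}{2}(x-v)^2,
\qquad\mbox{where }m=\lambda(t)\gamma(v)-\sigma^2v.
\end{equation}

\subsection{The Case of No Dark Current}

Let $\ld=0$ and $\theta>0$. Then $Y(w)$ is Gaussian under ${\cal H}_0$, and the
FA exponent is $\theta^2/(N_0\|w\|^2)$. A constraint on this exponent is thus a
power constraint, $\|w\|^2\le P$, with $P>0$.

On $[0,\infty)$, the function $\gamma$ is positive, continuous and decreasing,
with $\gamma(0)=\bar g$. Hence $b[x]=x/\gamma(x)$ increases continuously from $0$
to $\infty$. Let $p$ be its inverse, and for $c>0$, let
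\begin{equation}
\label{vc}
v_c(t)=p[c\lambda(t)],\qquad\mbox{that is,}\qquad v_c=c\lambda\gamma(v_c).
\end{equation}
Since $x\gamma(x)=\bE\{gxe^{-gx}\}\le1$, we have $v_c^2\le c\lambda$. So
$\|v_c\|$ is finite, and it is continuous in $c$ by dominated convergence.
Finally, let $\theta_{\max}=\bar g\|\lambda\|\sqrt P$, which may be infinite.

\begin{theorem}
\label{thm:main}
Let $\ld=0$ and $0<\theta<\theta_{\max}$. There is a unique
$c\in(0,1/\sigma^2)$ such that
\begin{equation}
\label{ceq}
\left(\frac1c-\sigma^2\right)\|v_c\|\sqrt P=\theta.
\end{equation}
Among all waveforms of power at most $P$, the exponent $E_\MD(\theta,w)$ is
maximized by
\[
w_*(t)=\frac{1}{s_*}\,p[c\lambda(t)],\qquad s_*=\frac{\|v_c\|}{\sqrt P},
\]
and, up to null sets, by no other waveform. The maximum is attained at $s=s_*$
in {\rm(\ref{emd})}, and it equals
\begin{equation}
\label{estar}
E_*=\av{\lambda\phi(v_c)}-\left(\frac1c-\frac{\sigma^2}{2}\right)\|v_c\|^2.
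\end{equation}
If $\theta\ge\theta_{\max}$, the maximum is $E_*=0$.
\end{theorem}

\begin{proof}
By (\ref{vc}), the left--hand side of (\ref{ceq}) equals
$(1-c\sigma^2)\|\lambda\gamma(v_c)\|\sqrt P$. As $c$ runs through
$(0,1/\sigma^2)$, this decreases strictly and continuously from $\theta_{\max}$
(by monotone convergence) to $0$. So $c$ exists and is unique.

Put $v=v_c$ and $m=\lambda\gamma(v)-\sigma^2v=(1/c-\sigma^2)v$. Then (\ref{ceq})
says that $\|m\|\sqrt P=\theta$. By the Cauchy--Schwarz inequality,
$\av{mw}\le\theta$ for every $w$ of power at most $P$, with equality only for
$w=w_*$. This and (\ref{tangent}) give, for all $s\ge0$,
\begin{equation}
\label{chain}
\boxed{\;\av{F(sw)}-s\theta\;\le\;\av{F(sw)-m\,sw}\;\le\;
\av{F(v)-mv}-\frac{\sigma^2}{2}\|sw-v\|^2.\;}
\end{equation}
Both steps are equalities at $(s_*,w_*)$, where $sw=v$. The maximum is therefore
$\av{F(v)-mv}$, which is (\ref{estar}). Any other $w$ falls short of it by at
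least $s(\theta-\av{mw})+\frac{\sigma^2}{2}\|sw-v\|^2$, and this is bounded away
from zero on $s\ge0$, because $\av{mw}<\theta$ and $v\ne0$. If
$\theta\ge\theta_{\max}$, then (\ref{chain}) holds with $v=0$ and
$m=\bar g\lambda$, and the maximum is zero.
\end{proof}

To see that this is the result of \cite{Merhav21}, note that for the gain
(\ref{geom}),
\[
\phi(x)=e^\zeta\,\frac{e^x-1}{e^{x+\zeta}-1},\qquad
b[x]=\frac{x(e^{x+\zeta}-1)^2}{e^{x+2\zeta}-e^{x+\zeta}},\qquad x\ge0,
\]
and that $b[x]=xe^x$ for $g\equiv1$. Thus, $p$ is the function defined there. For
$s>0$, let $c(s)$ solve $\|v_{c(s)}\|^2=s^2P$, and let $v_{c(0)}=0$. For $s>0$,
the waveform $v_{c(s)}/s$ has power $P$, and at $s=s_*$ it is $w_*$. Hence
\[
E_*=\sup_{s\ge0}\left[\av{\lambda\phi(v_{c(s)})}-s\theta-\frac{s^2N_0P}{4}\right],
\]
which is \cite[eq.\ (29)]{Merhav21}. That paper also states that, for each fixed
$s>0$, the waveform $v_{c(s)}/s$ maximizes $\av{\lambda\phi(sw)}$ subject to
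$\|w\|^2\le P$. This is (\ref{chain}) once more, applied with $\sigma=0$,
$v=v_{c(s)}$, $m=v/c(s)$ and $\theta=\|m\|\sqrt P$.

The two limiting shapes found in \cite{Merhav21} can be read from (\ref{ceq}). If
$N_0\to\infty$ or $\theta\uparrow\theta_{\max}$, then $c\to0$ and
$v_c(t)/c\to\bar g\lambda(t)$, which is the classical matched correlator. If
$N_0$ and $\theta$ both tend to zero, then $c\to\infty$. For the gain
(\ref{geom}), we have $\ln b[x]\sim x$ as $x\to\infty$, and so
$v_c(t)\sim\ln[c\lambda(t)]$ wherever $\lambda(t)>0$.

\medskip
\noindent{\it Example.} Eqs.\ (\ref{ceq}) and (\ref{estar}) trace the optimal
curve as $c$ varies, with no numerical maximization. Let $g\equiv1$, and let
$\lambda(t)$ take each of the values $\lambda_1$ and $\lambda_2$ half of the
time. With $v_i=p[c\lambda_i]$,
\[
\theta=\left(\frac1c-\sigma^2\right)\sqrt{\frac{P(v_1^2+v_2^2)}{2}},\qquad
E_*=\frac12\sum_{i=1}^2\left[\lambda_i-\frac{v_i}{c}
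-\left(\frac1c-\frac{\sigma^2}{2}\right)v_i^2\right].
\]
For the values used in \cite[Example 1]{Merhav21}, namely, $P=10$,
$N_0=10^{-4}$, $\lambda_1=1$ and $\lambda_2=10$, the choice $c=1$ gives
$\theta\approx4.10$ and $E_*\approx2.66$. $\Box$

\subsection{The Case of Positive Dark Current}

Now let $\ld>0$, and let the gain be as in (\ref{geom}), with
$0<\zeta\le\infty$. Assume that $\lambda$ is bounded and that
$\lambda(t)\ge\ld$, with strict inequality on a set of positive measure. By
(\ref{laplace}), the FA Chernoff exponent is
\[
E_\FA(\theta,w)=\sup_{s\ge0}\,[s\theta-\av{G(sw)}],\qquad
G(x)=-\ld\phi(-x)+\frac{\sigma^2x^2}{2}.
\]
We look for points at which $F_t$ and $G$ have the same slope. For $\mu\ge0$,
define $u(t)\in[0,\zeta)$ and $m(t)$ by
\begin{equation}
\label{dark}
\lambda(t)\gamma(\mu u)-\sigma^2\mu u\;=\;\ld\gamma(-u)+\sigma^2u\;=\;m.
\end{equation}
As $u$ grows from $0$ to $\zeta$, the first expression starts at
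$\bar g\lambda(t)$ and does not increase, while the second increases strictly
from $\bar g\ld$ to $\infty$. So the root is unique, it is continuous in $\mu$,
and it is positive exactly where $\lambda(t)>\ld$. Set
\[
A(\mu)=\av{mu-G(u)},\qquad B(\mu)=\av{F(\mu u)-m\mu u}.
\]

\begin{theorem}
\label{thm:dark}
Under the assumptions of this subsection, for every $S\in(0,A(0))$ there is a
$\mu>0$ with $A(\mu)=S$. The maximum of $E_\MD(\theta,w)$ subject to
$E_\FA(\theta,w)\ge S$ is $B(\mu)$. It is attained by $w=u$ and
$\theta=\av{mu}$, and every optimal $w$ is a positive multiple of $u$. If
$S\ge A(0)$, the maximum is zero.
\end{theorem}

\begin{proof}
By (\ref{dark}), $0<m\le\bar g\lambda$ and $(1+\mu)\sigma^2u\le\bar g\lambda$.
Also, $0\le G(u)\le mu$, since $G$ is convex and increasing on $[0,\zeta)$, with
$G(0)=0$. By bounded convergence, $A(\mu)$ is continuous and tends to zero as
$\mu\to\infty$, so the required $\mu$ exists.

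Let $\Delta=\theta-\av{mw}$. Apply (\ref{tangent}) with rate $\ld$ at the point
$-u$, and with rate $\lambda(t)$ at the point $\mu u$. For all $s\ge0$, this
gives
\begin{align*}
s\theta-\av{G(sw)}&\le A(\mu)+s\Delta-\frac{\sigma^2}{2}\|sw-u\|^2,\\
\av{F(sw)}-s\theta&\le B(\mu)-s\Delta-\frac{\sigma^2}{2}\|sw-\mu u\|^2.
\end{align*}
If $\Delta<0$, the first line shows that $E_\FA<A(\mu)$, because $u\ne0$. So
$E_\FA\ge A(\mu)$ forces $\Delta\ge0$. The second line then gives
$E_\MD\le B(\mu)$, and for $\mu>0$, equality requires $w$ to be a positive
multiple of $u$. For $w=u$ and $\Delta=0$, the two lines are equalities at $s=1$
and $s=\mu$, respectively. The last assertion is the case $\mu=0$, as $B(0)=0$.
\end{proof}

\noindent{\it Remark.} An equation similar to (\ref{dark}), involving two
Chernoff parameters and a multiplier, appears in \cite[Theorem 1]{MM24} for
additive noise. For $g\equiv1$, eq.\ (\ref{dark}) becomes
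\[
\ln\frac{\lambda(t)}{\ld}=(1+\mu)u+
\ln\left[1+\frac{(1+\mu)\sigma^2}{\ld}\,ue^{-u}\right].
\]
As $N_0\to0$ with $\mu$ fixed, this gives the logarithmic waveform of
\cite[eq.\ (34)]{Merhav21}. For $N_0>0$, the last term is not affine in $u$ on
any interval. The side comment made there, that dark current always leads to a
logarithmic waveform, should therefore be restricted to negligible thermal noise.

\section{Time Delay Estimation}
\label{sec:est}

Here the rate is a delayed copy of a pulse $\lambda$, and the estimate
$\hat\theta$ maximizes $Q(\theta)=Y(w(\cdot-\theta))$ over a compact interval
$\Theta$. We place the true delay at $0$, an interior point of $\Theta$. Assume
that $\gs<\infty$, that $\lambda$ is twice continuously differentiable, and that
its shifts by all $\theta\in\Theta$ are supported in $[0,T]$. Call $w$
{\it admissible} if it has the same smoothness and support properties, and if
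\[
R(\theta)=\bE\{Q(\theta)\}=\bar g\int_0^T\lambda(t)w(t-\theta)\dd t
\]
is maximal at $\theta=0$, with $\ddot R(0)\ne0$. The high--SNR criterion of
\cite[eqs.\ (40), (44)]{Merhav21} is the mean square of the linearized error,
\[
\epsilon(w)=-\frac{\dot Q(0)}{\ddot R(0)}
=-\frac{Y(\dot w)}{\bar g\int_0^T\dot\lambda\dot w\,\dd t},
\]
where we have integrated by parts. This error has zero mean, since $\dot R(0)=0$.

\begin{theorem}
\label{thm:est}
Under the assumptions of this section, the waveform
\[
\we(t)=\frac{1}{\gs}\ln\left[1+\frac{2\gs}{N_0}\lambda(t)\right]
\]
is admissible, and it minimizes the linearized MSE. Specifically, for every
admissible $w$,
\begin{equation}
\label{pyth}
\bE\{\epsilon^2(w)\}=\frac{1}{\bar g^2I}+\bE\{[\epsilon(w)-\epsilon(\we)]^2\},
\qquad I=\int_0^T\frac{\dot\lambda^2(t)\,\dd t}{\sigma^2+\gs\lambda(t)}.
\end{equation}
\end{theorem}

\begin{proof}
Since $(\sigma^2+\gs\lambda)\dot w_{\mathrm e}=\dot\lambda$, eq.\ (\ref{cov})
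gives
$\mathrm{Cov}\{Y(\dot w),Y(\dot w_{\mathrm e})\}=\int_0^T\dot\lambda\dot w\,\dd t$.
Hence $\bE\{\epsilon(w)\epsilon(\we)\}=1/(\bar g^2I)$ for every admissible $w$,
including $\we$ itself. Expanding the square in (\ref{pyth}) proves that
identity.

It remains to check that $\we$ is admissible. It has the smoothness and the
support of $\lambda$, and $\ddot R(0)=-\bar gI<0$. As $\we$ is a strictly
increasing function of $\lambda$, we can write $\we=H'(\lambda)$ with $H$
strictly convex. Integrating the tangent inequality
\[
H(\lambda(t))-H(\lambda(t-\theta))\ge\we(t-\theta)[\lambda(t)-\lambda(t-\theta)]
\]
gives $R(0)\ge R(\theta)$. This is strict for $\theta\ne0$, because a non--zero
pulse of compact support differs from its shifts.
\end{proof}

The two extensions mentioned in \cite{Merhav21} change only the covariance. A
constant dark current adds $\gs\ld$ to $\sigma^2$. For colored thermal noise, let
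$R_0(s,t)$ be the covariance kernel of the total noise. If an admissible $\we$
solves $\int_0^TR_0(s,t)\dot w_{\mathrm e}(s)\dd s=\dot\lambda(t)$, then the
first paragraph of the proof shows that it is optimal, with
$I=\int_0^T\dot\lambda\dot w_{\mathrm e}\,\dd t$.

\section*{Appendix}

\subsection*{A. Tightness of the Exponent in Theorem \ref{thm:main}}

The following standard change of measure also shows what $m(t)$ means. It is the
mean of $y(t)$ under the tilted law.

\begin{proposition}
In the setting of Theorem \ref{thm:main}, let $\lambda(t)\le\lambda_{\max}$ and
$\gs<\infty$. There are $\eta,C>0$, depending only on $\lambda_{\max}$, $\sigma$
and the law of $g$, such that every correlator of power at most $P$ has
$P_\MD\ge\eta\exp\{-TE_*-C\sqrt T\}$.
\end{proposition}

\begin{proof}
Take $v$ and $m$ from the proof of Theorem \ref{thm:main}, and note that
$0\le v\le\bar g\lambda_{\max}/\sigma^2$. Let $\tilde P$ have density
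$\exp\{T\av{F(v)}-Y(v)\}$ with respect to the law under ${\cal H}_1$. This
density factors, so the shot and thermal parts remain independent. The thermal
noise acquires the mean $-\sigma^2v(t)$, and the Poisson intensity of the pairs
$(t_k,g_k)$ is multiplied by $e^{-gv(t)}\le1$. Thus, under $\tilde P$, the output
$Y(f)$ has mean $T\av{mf}$, and its shot part has variance at most
$\kappa^2T\|f\|^2$, where $\kappa^2=\gs\lambda_{\max}$.

By Chebyshev's inequality, the shot part of $Y(w)$ exceeds its mean by at most
$\kappa\|w\|\sqrt{2T}$, with probability at least $1/2$. Independently, the
thermal part falls at least this far below its mean with probability
$\Phi(-\sqrt2\kappa/\sigma)$, where $\Phi$ is the standard normal distribution
function. Call the latter probability $4\eta$. Since $\av{mw}\le\theta$, we get
$\tilde P\{Y(w)\le\theta T\}\ge2\eta$. Chebyshev's inequality also gives
\[
\tilde P\{Y(v)<T\av{mv}-C\sqrt T\}\le\eta,\qquad
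C=\frac{\bar g\lambda_{\max}}{\sigma^2}\sqrt{\frac{\kappa^2+\sigma^2}{\eta}}.
\]
So with $\tilde P$--probability at least $\eta$, an MD occurs and the reciprocal
density, $\exp\{Y(v)-T\av{F(v)}\}$, is at least $\exp\{-TE_*-C\sqrt T\}$.
\end{proof}

\subsection*{B. Validity of the Linearization in Theorem \ref{thm:est}}

We model high SNR by adding $L$ independent observations, which amounts to
multiplying both $\lambda$ and $N_0$ by $L$. The argument is the usual one for
M--estimators \cite[Chap.\ 5]{vdV98}.

\begin{proposition}
In the setting of Theorem \ref{thm:est}, let $\bE\{g^4\}<\infty$. Let $w$ be
admissible, with $0$ the only maximizer of $R$ on $\Theta$ (as is the case for
$\we$). Then $L\,\bE\{\hat\theta^2\}\to\bE\{\epsilon^2(w)\}$ as $L\to\infty$.
\end{proposition}

\begin{proof}
Write the average of the $L$ copies of $Q$ as $R+\xi/\sqrt L$, choosing a version
in which $\dot\xi$ is the integral of $\ddot\xi$. Being normalized sums of
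centered i.i.d.\ variables, $\dot\xi(0)$ and $\ddot\xi(\theta)$ have fourth
moments bounded uniformly in $L$ and $\theta$. The same is then true of
$D=(\int_\Theta\ddot\xi^2\dd\theta)^{1/2}$. Since
\begin{equation}
\label{holder}
|\dot\xi(\theta)-\dot\xi(0)|\le D\sqrt{|\theta|},
\end{equation}
it is also true of $M=\max_\Theta|\dot\xi|$. By the assumptions on $R$, there is
an $a>0$ with $R(0)-R(\theta)\ge a\theta^2$ on $\Theta$. As $\hat\theta$ is a
maximizer, $a\hat\theta^2\le M|\hat\theta|/\sqrt L$. So $\sqrt L\hat\theta$ has
bounded fourth moments too.

With probability tending to one, $\hat\theta$ is therefore interior, and
$\sqrt L\dot R(\hat\theta)+\dot\xi(\hat\theta)=0$. By (\ref{holder}) and the
continuity of $\ddot R$, it follows that
$\sqrt L\hat\theta+\dot\xi(0)/\ddot R(0)\to0$ in probability, and hence, by the
moment bounds, in mean square. Finally, $\dot\xi(0)/\ddot R(0)$ has the same
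second moment as $\epsilon(w)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BarDavid69}
I.~Bar-David, ``Communication under the Poisson regime,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~15, no.~1, 1969.
\bibitem{Blahut74}
R.~E.~Blahut, ``Hypothesis testing and information theory,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~20, no.~4, 1974.
\bibitem{FGS75}
G.~J.~Foschini, R.~D.~Gitlin, and J.~Salz, ``Optimum direct detection for digital
fiber--optic communication systems,'' {\em Bell Syst.\ Tech.\ J.}, vol.~54,
no.~8, 1975.
\bibitem{GP87}
E.~Geraniotis and H.~V.~Poor, ``Robust matched filters for optical receivers,''
{\em IEEE Trans.\ Commun.}, vol.~35, no.~12, 1987.
\bibitem{Godambe60}
V.~P.~Godambe, ``An optimum property of regular maximum likelihood estimation,''
{\em Ann.\ Math.\ Statist.}, vol.~31, no.~4, 1960.
\bibitem{Hero91}
A.~O.~Hero, ``Timing estimation for a filtered Poisson process in Gaussian
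noise,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~37, no.~1, 1991.
\bibitem{JN16}
A.~Juditsky and A.~Nemirovski, ``Hypothesis testing via affine detectors,''
arXiv:1604.02576, 2016.
\bibitem{Kadota88}
T.~T.~Kadota, ``Approximately optimum detection of deterministic signals in
Gaussian and compound Poisson noise,'' {\em IEEE Trans.\ Inform.\ Theory},
vol.~34, no.~6, 1988.
\bibitem{MM24}
Y.~Marciano and N.~Merhav, ``Optimal signals and detectors based on correlation
and energy,'' arXiv:2405.02931, 2024.
\bibitem{Merhav21}
N.~Merhav, ``Optimal correlators for detection and estimation in optical
receivers,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~67, 2021;
arXiv:2004.02458.
\bibitem{Merhav22}
N.~Merhav, ``Optimal correlators and waveforms for mismatched detection,''
arXiv:2202.02760, 2022.
\bibitem{UHMSV11}
J.~Unnikrishnan, D.~Huang, S.~Meyn, A.~Surana, and V.~Veeravalli, ``Universal and
composite hypothesis testing via mismatched divergence,''
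{\em IEEE Trans.\ Inform.\ Theory}, vol.~57, no.~3, 2011; arXiv:0909.2234.
\bibitem{vdV98}
A.~W.~van der Vaart, {\em Asymptotic Statistics}, Cambridge University Press,
1998.
\end{thebibliography}

\end{document}
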